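# The Minimum Number of Samples in the Labeled Coupon Collector Problem with Dummy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Labeled Coupon Collector Problem, a bijection between $n$ coupons and $n$ known labels must be deduced from samples, each showing $k$ coupons and the unordered set of their labels. The least number of samples that can suffice is known exactly. We ask how far the samples can be weakened before this minimum changes. Each label set is padded with $d$ dummy labels, and the minimum is taken over all choices of samples and dummies.

For $3\le k\ll\sqrt n$, the largest $d$ that leaves the minimum exactly unchanged is $(1/2+o(1))n$. For a fixed integer $w\ge3$ and $n^{1-1/(w-1)}\ll k\ll n^{1-1/w}$, it is $(1-1/w+o(1))n$. At certain parameters between these ranges it is much smaller. We also give an explicit formula that is within an absolute constant factor of the minimum for all $n,k,d$. The formula is asymptotically exact except where $k$ and $n-k-d$ both have order $n/\ln n$, or have orders $n^{1-1/w}$ and $n$ (either way round) for a positive integer $w$.

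## 1. Introduction

The classical coupon collector wants to see each of $n$ coupons. In the Labeled Coupon Collector Problem (LCCP) of Tan, Bar-Lev, Gabrys, Yakhini, and Siegel [1], each coupon has its own label, and the collector wants to learn the pairing. A sample shows $k$ coupons and their $k$ labels as two unordered sets. When the label set is known, the samples determine the pairing exactly when they form a separating system. Tan et al. used this to compute the minimum number $a(n,k)$ of samples. This quantity goes back to Katona [2]; see also [3, 4]. It is also the base size of the symmetric group on $k$-subsets, which was determined in [5, 6].

Since the value of $a(n,k)$ is exact, the room for improvement lies in what the collector is assumed to see. We let each sample show $k+d$ labels: the $k$ true ones and $d$ *dummy labels*, which belong to other coupons and are not marked. Let $a(n,k,d)$ be the minimum number of such samples that can determine the pairing.

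**Example 1.1.** Take coupons $0,\dots,4$, labels $A,\dots,E$, $k=2$, and $d=1$. Consider the samples

1. coupons $\{1,4\}$ with labels $\{B,C,E\}$,
2. coupons $\{3,4\}$ with labels $\{A,D,E\}$,
3. coupons $\{2,3\}$ with labels $\{C,D,E\}$.

The first two force $4\leftrightarrow E$. The last two then force $3\leftrightarrow D$, and $2\leftrightarrow C$, $1\leftrightarrow B$, $0\leftrightarrow A$ follow in turn. Since $a(5,2)=3$, the dummy labels cost nothing.

Let $d^*(n,k)$ be the largest $d$ with $a(n,k,d)=a(n,k)$. Our first results locate this threshold as $n\to\infty$, by matching constructions and lower bounds.

| Range of $k$ | Limit of $d^*(n,k)/n$ |
|---|---|
| $k=2$ | $1/3$ |
| $3\le k\ll n^{1/2}$ | $1/2$ |
| $n^{1-1/(w-1)}\ll k\ll n^{1-1/w}$, with $w\ge3$ a fixed integer | $1-1/w$ |
| $k\sim\kappa n$, with $0<\kappa<1$ fixed | $0$ |

Thus the exact minimum of [1] can survive when almost every displayed label is a dummy. The threshold does not pass monotonically from one range to the next. For certain $k=\Theta(n^{1-1/w})$ it falls to at most $(1/(w+1)+o(1))n$.

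Our second group of results covers every $d$. We determine $a(n,k,d)$ within a constant factor for all parameters, and asymptotically outside two kinds of transition windows. When $k$ and $n-k-d$ are linear in $n$, this extends Ahlswede's theorem [3], which is the case $d=0$.

With dummy labels, separating systems are replaced by skew Bollobás set-pair systems. The classical results on these systems [7, 8, 9] concern the sizes of the sets, whereas here the degrees of the points are bounded. The closest work we know is that of Gu [10], who estimated the number of copies of $K_{k,k}$ needed to cover $K_n$. This is an undirected analogue of the case $k=n-k-d$. Section 4 shares with it the use of blocks and of a bound of Hansel's type [11]. To our knowledge, the threshold $d^*$ has not been studied before.

The LCCP models an observer of a threshold mix, and [1] names cover traffic among the features that the model omits. Statistical attacks in the presence of dummy traffic are analyzed in [12, 13]. Our results give the earliest round at which the observer can be certain of the whole pairing. As in [1], this is a best-case quantity. There is no finite worst case for $d\ge1$, since the mix could always display two fixed labels together.

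Section 2 sets up the problem and its connection to set-pair systems. Section 3 treats the threshold, and Section 4 treats arbitrary $d$. Section 5 lists what remains open.

## 2. Preliminaries

### 2.1. Problem Statement and Notations

The coupons are $0,\dots,n-1$, and $f$ is a bijection from them to a known label set $L$. Fix $k\ge1$ and $0\le d<n-k$. A *sample* is a pair $(S,T)$ with $|S|=k$, $|T|=k+d$, and $f(S)\subseteq T\subseteq L$. The number of labels absent from a sample is
$$\ell=n-k-d.$$
Samples $(S_i,T_i)$ *determine* $f$ if no other bijection maps every $S_i$ into $T_i$. The least number of samples that do so is $a(n,k,d)$. In particular, $a(n,k)=a(n,k,0)$ is the Type-I minimum of [1].

We write $[m]=\{1,\dots,m\}$, and $x\ll y$ means $x=o(y)$.

### 2.2. Connection to Skew Set-Pair Systems

**Definition 2.1.** A *$(k,\ell)$-skew system* on $n$ coupons is a list of pairs $(S_i,R_i)$, $i\in[m]$, of disjoint sets of coupons such that:

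- $|S_i|\le k$ and $|R_i|\le\ell$ for all $i$;
- every pair $j>j'$ is *covered*, meaning that $j\in S_i$ and $j'\in R_i$ for some $i$.

The indices $i$ are called *rows*. The least possible number of rows is $M(n,k,\ell)$.

Deleting coupons shows that $M$ is nondecreasing in $n$. It is nonincreasing in $\ell$, and reversing the order of the coupons gives $M(n,k,\ell)=M(n,\ell,k)$.

The next proof is the standard observation that a unique perfect matching can be put in triangular form.

**Theorem 2.2.** $a(n,k,d)=M(n,k,n-k-d)$.

*Proof.* Identify each label with its coupon, and let $R_i$ be the complement of $T_i$. For $j\ne j'$, draw an arc $j\to j'$ if no $i$ has $j\in S_i$ and $j'\in R_i$. A permutation agrees with the samples exactly when it moves each non-fixed point along an arc. So $f$ is determined if and only if this digraph is acyclic. Equivalently, the coupons can be renumbered so that every arc goes upward, which is the covering condition.

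Conversely, since $k+\ell\le n$, the sets in a skew system can be enlarged to sizes exactly $k$ and $\ell$ while remaining disjoint. ∎

Hence $a(n,k,d)=a(n,k)$ holds exactly for $d\le d^*(n,k)$. We put $\ell^*(n,k)=n-k-d^*(n,k)$.

In a skew system, define
$$I(j)=\{i:j\in S_i\},\qquad J(j)=\{i:j\in R_i\},\qquad x_j=|I(j)|,\qquad y_j=|J(j)|.$$
Then $I(j)\cap J(j)=\emptyset$, and $I(j)\cap J(j')\ne\emptyset$ for $j>j'$. These are the defining conditions of a skew Bollobás system. They imply that the *index sets* $I(j)$ are distinct.

**Lemma 2.3.** Every $(k,\ell)$-skew system with $m$ rows satisfies the following.

(a) $\sum_j x_j\le mk$ and $\sum_j y_j\le m\ell$.

(b) $x_j\ge\lceil j/\ell\rceil$ for all $j$.

(c) $\sum_j p^{x_j}(1-p)^{y_j}\le1$ for $0<p<1$.

(d) For integers $x,y\ge0$, at most $\binom{x+y}{x}$ coupons have both $x_j\le x$ and $y_j\le y$.

*Proof.* Part (a) is double counting. For (b), the sets $R_i$ with $i\in I(j)$ together contain all $j$ predecessors of $j$.

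Part (c) is Tuza's inequality [14]. Put each row into a random set $Z$ independently with probability $p$. The events $\{I(j)\subseteq Z,\ J(j)\cap Z=\emptyset\}$ are pairwise disjoint, and the summands are their probabilities.

Part (d) is the theorem of Frankl [7] and Kalai [8], which says that a skew Bollobás system with set sizes at most $x$ and $y$ has at most $\binom{x+y}{x}$ pairs. ∎

**Remark 2.4.** The Type-II setting of [1] also requires every coupon to be sampled. By (b), only coupon $0$ can be missed, so this requirement adds at most one sample.

### 2.3. The Minimum without Dummy Labels

Let $\mathrm{Vol}(r,m)=\sum_{i\le r}\binom mi$. For $n\le2^m$, let $r_m(n)$ be the least $r$ with $\mathrm{Vol}(r,m)\ge n$. The $n$ smallest subsets of $[m]$ have total size
$$W_m(n)=\sum_{0\le r<r_m(n)}\bigl(n-\mathrm{Vol}(r,m)\bigr).$$
We use the known characterization in the following form.

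**Theorem 2.5** ([1, 2, 5]). For $n\ge2k$, the number $a(n,k)$ is the least $m$ with $n\le2^m$ and $W_m(n)\le mk$. For $k\ge2$ and $n\ge k^2$, it equals $\lceil 2(n-1)/(k+1)\rceil$.

## 3. The Threshold for Free Dummy Labels

If $j>w\ell$, then coupon $j$ needs more than $w$ rows. So a system whose index sets almost all have size $w$ needs $\ell$ to be about $n/w$ or more. We show that in the ranges described in the introduction with $3\le k\ll n$, this is asymptotically the only obstruction.

### 3.1. Fundamental Results

The *degree* of a point in a set family is the number of members containing it. Both parts of the next lemma are standard. Part (a) is a digit construction of the kind used in [2, 15], and (b) is [5, Lemma 2.4].

**Lemma 3.1.**

(a) If $1\le D\le s^{w-1}$, there are $sD$ distinct words in $\mathbb Z_s^w$ such that each symbol occurs exactly $D$ times in each coordinate.

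(b) If $N\le\binom mw$, there are $N$ distinct $w$-subsets of $[m]$ with all degrees at most $\lceil Nw/m\rceil$.

*Proof.* For (a), take $D$ words with first coordinate $0$, together with their translates by the multiples of $(1,\dots,1)$.

For (b), choose a family that minimizes the sum of the squared degrees. Suppose $\deg i\ge\deg i'+2$. More members contain $i$ without $i'$ than the reverse. In one of them we can therefore replace $i$ by $i'$ without creating a repetition, and this lowers the sum. So the degrees differ by at most one. ∎

**Lemma 3.2.** Let $w\ge2$, $1\le D\le s^{w-1}$, and $m\ge ws$. There is a family of $\lfloor mD/w\rfloor$ distinct $w$-subsets of $[m]$, with degrees at most $D$, and a partition of $[m]$ into groups, such that each member lies within one group and:

- one group, called *residual*, has fewer than $2ws$ rows and contains fewer than $2sD$ members;
- every other group, called *regular*, has $s$ rows of each of the colors $1,\dots,w$ and contains $sD$ members, each having one row of every color.

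*Proof.* Form $\lfloor m/(ws)\rfloor-1$ regular groups. Identify each with $[w]\times\mathbb Z_s$, and turn each word $z$ from Lemma 3.1(a) into the set $\{(c,z_c):c\in[w]\}$.

There remain $m_0$ rows, where $ws\le m_0<2ws$. Since
$$D\le s^{w-1}\le\Bigl(\frac{m_0-1}{w-1}\Bigr)^{w-1}\le\binom{m_0-1}{w-1},$$
we have $m_0D/w\le\binom{m_0}w$. Lemma 3.1(b) gives $\lfloor m_0D/w\rfloor$ sets on these rows with degrees at most $D$. The total is $\lfloor mD/w\rfloor$. ∎

In the constructions below we first list the index sets in order, which fixes the sets $S_i$. We then choose sets $U_i$ and put $R_i=U_i\setminus S_i$. A pair $j>j'$ is covered exactly when
$$j'\in U_i\quad\text{for some } i\in I(j)\setminus I(j'). \tag{3.1}$$

### 3.2. Characterization of the Threshold

**Proposition 3.3.** Let $n\ge2k$, $m=a(n,k)$, and $w=r_m(n)$, and suppose $w\ge2$. Put
$$V=\mathrm{Vol}(w-1,m),\qquad \sigma=mk-W_m(n),\qquad s=\lceil k^{1/(w-1)}\rceil.$$
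In any $(k,\ell)$-skew system on $n$ coupons with $m$ rows, at most $\sigma$ coupons have $x_j>w$. Moreover,
$$\frac{n-1-\sigma}{w}\le\ell^*(n,k)\le\Bigl\lceil\frac nw\Bigr\rceil+V+3sk.$$

*Proof.* The index sets are distinct, so at least $n-\mathrm{Vol}(r,m)$ coupons have $x_j>r$. Summing over $r<w$ gives $\sum_j\min(x_j,w)\ge W_m(n)$. By Lemma 2.3(a), at most $\sigma$ coupons have $x_j>w$. Every $j>w\ell$ is such a coupon, so $n-1-w\ell\le\sigma$. This proves the lower bound.

For the upper bound, use all $V$ subsets of $[m]$ of size less than $w$ as index sets. They give each row the same degree, which we write as $k-D$. Then
$$m(k-D)+w(n-V)=W_m(n)\le mk,$$
so $0<n-V\le mD/w$ and $1\le D\le k\le s^{w-1}$.

If $m\ge ws$, take the other $n-V$ index sets from the family in Lemma 3.2. If $m<ws$, declare all rows residual and take these sets from Lemma 3.1(b), which applies because $n-V\le\binom mw$. In both cases $|S_i|\le k$, and at most $2sk$ of the chosen $w$-sets are residual.

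List the sets of size less than $w$ in order of size, then the residual $w$-sets, and then the regular $w$-sets. Let $E$ consist of the coupons of the first two kinds, so $|E|\le V+2sk$. Split the remaining coupons into parts $H_1,\dots,H_w$ of size at most $\lceil n/w\rceil$. Let $C_\gamma$ consist of the coupons whose $w$-sets lie in regular group $\gamma$, so $|C_\gamma|\le sk$. Define
$$U_i=\begin{cases}E,& i\text{ residual},\\ E\cup C_\gamma\cup H_c,& i\text{ of color }c\text{ in group }\gamma.\end{cases}$$

Let $j>j'$. By the ordering, $I(j)\setminus I(j')$ is nonempty. If $j'\in E$, or if both coupons lie in the same $C_\gamma$, any row in this difference satisfies (3.1). Otherwise the coupons belong to different regular groups, so $I(j)\cap I(j')=\emptyset$. Then $j'\in H_c$ for some $c$, and the row of color $c$ in $I(j)$ satisfies (3.1).

We have a skew system with $m$ rows and $|R_i|\le\lceil n/w\rceil+V+3sk$. This proves the upper bound when it is at most $n-k$, and otherwise the bound is trivial. ∎

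**Theorem 3.4.** Fix an integer $w\ge2$. If $n\to\infty$ and $n^{1-1/(w-1)}\ll k\ll n^{1-1/w}$, then
$$d^*(n,k)=\Bigl(1-\frac1w\Bigr)n+O\bigl((n/k)^{w-1}+k^{w/(w-1)}\bigr)=\Bigl(1-\frac1w+o(1)\Bigr)n.$$

*Proof.* Put $q=n/k$ and $m=a(n,k)$. The hypothesis says that $q^{w-1}\ll n\ll q^w$. For large $n$ we have $\binom{\lceil wq\rceil}{w}\ge q^w\ge n$. Hence $W_{\lceil wq\rceil}(n)\le wn$, and Theorem 2.5 gives $m\le\lceil wq\rceil$. It follows that
$$V:=\mathrm{Vol}(w-1,m)=O(q^{w-1})=o(n).$$

Now $mk\ge W_m(n)\ge w(n-V)$. For large $n$ this gives $m\ge wq/2$, and so $\binom mw\ge(q/2)^w\ge n$. Therefore $r_m(n)=w$. Also,
$$\sigma\le(wn+k)-w(n-V)=k+wV.$$
Proposition 3.3 yields $\ell^*=n/w+O(q^{w-1}+k^{w/(w-1)})$. Both error terms are $o(n)$ by the hypothesis. ∎

For bounded $k$, the term $V$ is linear in $n$, because a positive fraction of the index sets are singletons. The next construction removes this loss. It lists half of the singletons in the opposite order of groups to the two-element sets.

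**Theorem 3.5.** Let $k\ge2$ and $n\ge k^2$. Put $m=a(n,k)$ and $\mu=\max\{n/2,m\}$. Then
$$\mu-k\le\ell^*(n,k)\le\mu+4k^2.$$
In particular, $d^*(n,2)=n/3+O(1)$, and for $k\ge3$,
$$n/2-5k^2\le d^*(n,k)\le n/2.$$

*Proof.* By Theorem 2.5,
$$2(n-1)\le m(k+1)\le2(n-1)+k. \tag{3.2}$$

Consider a $(k,\ell)$-skew system with $m$ rows, and let $u$ count the coupons $j\ge1$ with $x_j=1$. Distinctness gives $u\le m$, and Lemma 2.3(b) gives $u\le\ell$. Parts (a) and (b) of that lemma also give
$$mk\ge2(n-1)-u+\max\{0,n-1-2\ell\}.$$
With (3.2), this yields $(m-u)+\max\{0,n-1-2\ell\}\le k$. Thus $\ell\ge m-k$ and $\ell\ge(n-1-k)/2\ge n/2-k$, proving the lower bound.

For the upper bound, apply Lemma 3.2 with $w=2$ and $s=D=k-1$. This is allowed because $n\ge k^2$ implies $m\ge2(k-1)$. Call the resulting sets *edges*, and number the regular groups $1,\dots,G$. Use the empty set, all singletons, and all edges as index sets. Every row has degree at most $k$. The number of coupons is $n'=1+\lfloor m(k+1)/2\rfloor$, and (3.2) gives $n\le n'\le n+k/2$. It suffices to construct a system on these $n'$ coupons.

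Order them as follows:

1. the empty set, the residual singletons, and the residual edges;
2. the singletons of color 2 from groups $1,2,\dots,G$;
3. the singletons of color 1;
4. the edges from groups $G,G-1,\dots,1$.

Let $E$ be the first segment, so $|E|\le1+4(k-1)+2(k-1)^2\le2k^2$. Let $H$ consist of the first $h=\lceil\max\{n'/2,m\}\rceil+2k^2$ coupons, or of all coupons if $h>n'$. Then $H$ contains the first three segments. For each regular group $\gamma$, define:

- $C_\gamma$, the set of its singletons and edges, so that $|C_\gamma|<k^2$;
- $X_\gamma$, the set of singletons of color 2 from groups below $\gamma$;
- $Y_\gamma$, the set of edges outside $H$ from groups above $\gamma$.

Put
$$U_i=\begin{cases}E,& i\text{ residual},\\ H\cup C_\gamma,& i\text{ of color 1 in group }\gamma,\\ E\cup C_\gamma\cup X_\gamma\cup Y_\gamma,& i\text{ of color 2 in group }\gamma.\end{cases}$$

Let $j>j'$. No index set is contained in an earlier one, so (3.1) holds if $j'\in E$ or if both coupons lie in one $C_\gamma$. Otherwise $j\in C_\gamma$, the coupon $j'$ belongs to another regular group, and their index sets are disjoint. If $j$ is a singleton of color 2, then $j'\in X_\gamma$. If it is a singleton of color 1, then $j'\in H$. If it is an edge, then $j'\in H\cup Y_\gamma$. In each case (3.1) holds.

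It remains to bound $|U_i|$. If $Y_\gamma$ is empty, then $|X_\gamma|+|Y_\gamma|\le m$. Otherwise the $\gamma(k-1)^2$ edges of groups $\gamma,\dots,1$ all lie outside $H\cup Y_\gamma$. Since $|X_\gamma|\le\gamma(k-1)$, we get $|X_\gamma|+|Y_\gamma|\le n'-h\le n'/2$. Therefore
$$|U_i|\le\lceil\max\{n'/2,m\}\rceil+3k^2\le\mu+4k^2.$$

The last assertions follow because $m\le n/2$ for $k\ge3$, while $m=2n/3+O(1)$ for $k=2$. ∎

### 3.3. Bounds at the Transitions

The values $k=\Theta(n^{1-1/w})$ omitted from Theorem 3.4 do behave differently.

**Proposition 3.6.** Let $m>w\ge2$, $n=\mathrm{Vol}(w,m)$, and $k=\mathrm{Vol}(w-1,m-1)$. Then
$$\ell^*(n,k)\ge\frac{w}{w+1}\Bigl(1-\frac wm\Bigr)n.$$
For fixed $w$ and $m\to\infty$, we have $k=\Theta(n^{1-1/w})$ and $d^*(n,k)\le(1/(w+1)+o(1))n$.

*Proof.* Here $n\ge2k$ and $W_m(n)=mk$. Decreasing $m$ cannot decrease $W_m(n)$, so $a(n,k)=m$ and $\sigma=0$. By Proposition 3.3, a skew system with $m$ rows has $x_j\le w$ for all $j$. Lemma 2.3(a) and (d) give
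$$m\ell\ge\sum_{y=0}^{m-w}\bigl|\{j:y_j>y\}\bigr|\ge\sum_{y=0}^{m-w}\Bigl(n-\binom{w+y}{w}\Bigr)=(m-w+1)n-\binom{m+1}{w+1}.$$
Since $\binom{m+1}{w+1}\le\frac{m+1}{w+1}n$, the right side is at least $\frac{w(m-w)}{w+1}n$. ∎

## 4. The Minimum for Any Number of Dummy Labels

By the symmetry of $M$, we assume in this section that $1\le k\le\ell$ and $k+\ell\le n$. Put
$$t=\frac\ell k,\qquad \varphi(t)=\ln(1+t)+t\ln\Bigl(1+\frac1t\Bigr),\qquad \rho=\frac{\ln n}{\varphi(t)},\qquad \omega=\lceil\rho\rceil,$$
and define
$$F=\frac1k\sum_{j=1}^{n-1}\max\bigl\{\omega,\lceil j/\ell\rceil\bigr\}.$$
Informally, coupon $j$ needs about $\omega$ rows to be distinguished from nearby coupons, and $\lceil j/\ell\rceil$ rows to exclude all earlier labels. The formula says that the same rows can serve both purposes. We abbreviate $M=M(n,k,\ell)$.

### 4.1. Bounds on the Minimum

**Lemma 4.1.** Let $g\ge2$ and $v\ge1$ be integers with $(g-1)k\le\ell$ and $g^v\ge gk$. With $n'=gk\lceil n/(gk)\rceil$,
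$$kM\le\sum_{j=0}^{n'-1}\max\Bigl\{v,\Bigl\lceil\frac{j+vgk}{\ell}\Bigr\rceil\Bigr\}.$$

*Proof.* Split $n'$ coupons into consecutive blocks of size $gk$. Consider a block $B$ with first coupon $j_0$, and put $N=\max\{v,\lceil(j_0+vgk)/\ell\rceil\}$.

By Lemma 3.1(a), there are $v$ partitions of $B$ into $g$ classes of size $k$ such that any two coupons are in different classes of some partition. Repeat the first partition until there are $N$ in all.

Split the $j_0$ predecessors of $B$ into sets $P_1,\dots,P_N$, with $|P_c|\le\ell-(g-1)k$ for $c\le v$ and $|P_c|\le\ell$ for $c>v$. This is possible because $N\ell-v(g-1)k\ge j_0$. For each class $S$ of partition $c$, take the row
$$\bigl(S,\,P_c\cup(B\setminus S)\bigr)\quad\text{if }c\le v,\qquad (S,P_c)\quad\text{if }c>v.$$
These $gN$ rows cover all pairs $j>j'$ with $j\in B$. Each of the $gk$ summands indexed by $B$ is at least $N$, so summing over the blocks proves the lemma. ∎

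**Theorem 4.2.** For all $1\le k\le\ell$ with $k+\ell\le n$, we have $F/2\le M\le56F$.

*Proof.* Consider a system with $M$ rows. Apply Lemma 2.3(c) with $p=1/(1+t)$. Convexity of the exponential and Lemma 2.3(a) give $1\ge n\exp(-kM\varphi(t)/n)$. Together with Lemma 2.3(b), this yields
$$kM\ge\rho n,\qquad kM\ge\sum_{j=1}^{n-1}\lceil j/\ell\rceil\ge\frac{n(n-1)}{2\ell}. \tag{4.1}$$
Since $\max\{\omega,c\}\le\rho+c$ for $c\ge1$, we obtain $F\le2M$.

For the upper bound, take $g=\lfloor t\rfloor+1$ and $v=4\omega$. We have $\varphi(t)\le1+\ln(1+g)\le4\ln g$, so $g^v\ge n\ge k+\ell\ge gk$. As $gk\le2\ell$, the $j$-th summand in Lemma 4.1 is at most $j/\ell+3v$. Hence
$$kM\le\frac{n'^2}{2\ell}+12\omega n',\qquad\text{where } n'\le n+k+\ell\le2n. \tag{4.2}$$
Finally, $kF\ge n^2/(4\ell)$ and $kF\ge\omega n/2$, so $M\le8F+48F$. ∎

### 4.2. Asymptotic Characterization

Call a sequence of parameters with $n\to\infty$ *exceptional* if one of the following holds:

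- **(E1)** $k$ and $\ell$ are both $\Theta(n/\ln n)$;
- **(E2)** $\ell=\Theta(n)$ and $k=\Theta(n^{1-1/w})$ for a fixed integer $w\ge1$.

**Theorem 4.3.** Along any sequence with $n\to\infty$, $k\le\ell$, and $k+\ell\le n$ that has no exceptional subsequence,
$$M(n,k,\ell)=(1+o(1))\,\frac1k\sum_{j=1}^{n-1}\max\bigl\{\omega,\lceil j/\ell\rceil\bigr\}.$$

*Proof.* Put $\tau=n/\ell\ge1$. It suffices to treat subsequences along which $t$, $\omega$, and $\tau/\omega$ converge in $[0,\infty]$.

**Case 1 ($\tau/\omega\to\infty$).** Here $\ell=o(n)$ and $\omega n=o(n^2/\ell)$. Thus $kF\sim n^2/(2\ell)$. By (4.1) and (4.2), $kM$ has the same asymptotic value.

**Case 2 ($\tau=O(\omega)$ and $t$ bounded).** Now $\omega\sim\rho=\Theta(\ln n)$. Since (E1) is excluded, $\tau=o(\rho)$. Hence $F\sim\rho n/k$, and (4.1) gives the lower bound.

Fix a positive integer $r$. Put $k'=\lfloor k/r\rfloor$, $\ell'=\lfloor\ell/r\rfloor$, and $s=k'+\ell'$. Then $rs\sim(1+t)k$ and $\ln s\sim\ln n$. By Theorems 2.2 and 2.5, the number $m'=M(s,k',\ell')=a(s,k')$ is at most any $m$ with
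$$\binom{m}{\lfloor mk'/s\rfloor}\ge s.$$
By Stirling's formula, the logarithm of the left side is $(1+o(1))m\varphi(t)/(1+t)$ as $m\to\infty$. So $m'\le(1+o(1))(1+t)\rho$.

Split the coupons into $b=\lceil n/s\rceil\ge r$ consecutive blocks of size at most $s$. Give each block a $(k',\ell')$-skew system with $m'$ rows. List the first row of every block, then the second row of every block, and so on. Any $r$ consecutive entries belong to different blocks, so taking unions merges them into one admissible row. Since $rs\le n$, this covers all pairs within blocks using
$$\Bigl\lceil\frac{bm'}r\Bigr\rceil\le\Bigl(1+\frac1r\Bigr)\frac{nm'}{rs}+1\le\Bigl(1+\frac1r+o(1)\Bigr)\frac{\rho n}{k}$$
rows.

Each block is a union of $O(1)$ sets of size at most $k$. Its predecessors are a union of $\lceil\tau\rceil$ sets of size at most $\ell$. Pairing these sets covers all remaining pairs with $O(b\tau)=O(r\tau^2)=o(\rho n/k)$ rows. As $r$ was arbitrary, $M\le(1+o(1))F$.

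**Case 3 ($\tau=O(\omega)$ and $t\to\infty$).** Here $kF=\Theta(\omega n)$ and $\varphi(t)=\ln t+1+o(1)$. Fix $0<\varepsilon<1/2$. Implied constants below do not depend on $\varepsilon$.

We first choose integers $u,v$ with $(1-\varepsilon)\omega\le u\le\omega\le v\le(1+\varepsilon)\omega$ such that, for every constant $K\ge1$,
$$K^\omega t^{u-1}=o(n)\qquad\text{and}\qquad K^\omega n=o(t^v). \tag{4.3}$$

- If $\omega\to\infty$, then $\omega\ln t\sim\ln n$ and $K^\omega=n^{o(1)}$. Take $u=\lceil(1-\varepsilon)\omega\rceil$ and $v=\lfloor(1+\varepsilon)\omega\rfloor$.
- If $\omega$ is eventually constant, take $u=v=\omega$. The definition of $\omega$ gives $t^{\omega-1}=O(n)$ and $n=O(t^\omega)$. Also $\ell=\Theta(n)$, so $t=\Theta(n/k)$. If $t^{\omega-1}$ or $t^\omega$ were $\Theta(n)$ along a subsequence, that subsequence would satisfy (E2). Thus (4.3) holds.

For the lower bound, consider a system with $M$ rows. Theorem 4.2 gives $\sum_jy_j\le M\ell=O(t\omega n)$. So for a constant $C=C(\varepsilon)$, all but $\varepsilon n$ coupons have $y_j\le Ct\omega$. Take $p=1/(1+t)$ in Lemma 2.3(c). A coupon with $y_j\le Ct\omega$ and $x_j<u$ contributes at least $(1+t)^{-(u-1)}e^{-C\omega}$. The number of such coupons is therefore at most $(2e^C)^\omega t^{u-1}=o(n)$.

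For large $n$, all but $2\varepsilon n$ coupons thus have $x_j\ge(1-\varepsilon)\omega$. Every coupon also has $x_j\ge\lceil j/\ell\rceil$. Hence
$$kM\ge kF-3\varepsilon\omega n.$$

For the upper bound, take $g=\lfloor\varepsilon t\rfloor$. By (4.3), for large $n$,
$$g^v\ge(\varepsilon/2)^{2\omega}t^v\ge n\ge gk,$$
so Lemma 4.1 applies. Put $h=vgk\le2\varepsilon\omega\ell$. At most $\varepsilon n+1$ summands have $j=0$ or $j\ge n$, and each is $O(\omega)$. Every other summand exceeds $\max\{\omega,\lceil j/\ell\rceil\}$ by at most
$$\varepsilon\omega+\bigl(\lceil(j+h)/\ell\rceil-\lceil j/\ell\rceil\bigr).$$
The bracket sums to $h$ over any $\ell$ consecutive values of $j$, so its total is at most $h\lceil\tau\rceil\le4\varepsilon\omega n$. Therefore $kM\le kF+O(\varepsilon\omega n)$. Letting $\varepsilon\to0$ completes the proof. ∎

**Corollary 4.4.** Let $n\to\infty$ and $d=(\delta+o(1))n$, where $0\le\delta<1$ is fixed.

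(a) Suppose $k=n^{\alpha+o(1)}$, where $0<\alpha<1$ and $1/(1-\alpha)$ is not an integer. With $w=\lceil1/(1-\alpha)\rceil$,
$$\frac{a(n,k,d)}{a(n,k)}\to1+\frac1w\sum_{i\ge w}\max\{0,\,1-i(1-\delta)\}.$$

(b) If $k=n^{1-o(1)}$ and $k=o(n)$, then $a(n,k,d)\sim a(n,k)$.

(c) If $k\sim\kappa n$, where $\kappa>0$ and $\lambda=1-\kappa-\delta>0$, then
$$a(n,k,d)\sim\frac{\ln n}{(\kappa+\lambda)\ln(\kappa+\lambda)-\kappa\ln\kappa-\lambda\ln\lambda}.$$
Consequently, $d^*(n,k)=o(n)$ for such $k$.

*Proof.* None of these sequences has an exceptional subsequence, and the same holds with $d=0$.

In (a), eventually $\omega=w$, and
$$kF=w(n-1)+\sum_{i\ge w}\max\{0,n-1-i\ell\}.$$
In (b), $\omega\sim\ln n/\ln(n/k)\to\infty$ while $n/\ell$ is bounded. So $F\sim\omega n/k$ for every $\delta$.

In (c), exchange $k$ and $\ell$ if necessary. Then $F\sim\rho n/k$, which is the stated expression. Its denominator is strictly increasing in $\lambda$, so every $\delta>0$ raises the minimum. ∎

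**Remark 4.5.** Condition (E2) cannot simply be dropped. For $k=3$ and $d=0$ we have $M\sim n/2$, whereas $\omega=2$ and $F\sim2n/3$. We do not know whether (E1) is a true exception.

## 5. Conclusion

In the ranges of Theorems 3.4 and 3.5, the exact LCCP minimum tolerates a linear number of dummy labels per sample, and we found the best possible constant. For arbitrary $d$, one formula gives the order of the minimum for all parameters and its asymptotic value outside (E1) and (E2).

The transition windows remain open. At $n=1+\binom{k+1}2$, for example, Proposition 3.6 gives $d^*\le(1/3+o(1))n$, and we do not know whether this is attained. We have also not determined $d^*$ when $k=n^{1-o(1)}$ and $k=o(n)$, where Corollary 4.4(b) gives only asymptotic equality of the minima. A further problem is the distribution of the recovery time when the samples and dummy labels are random.

## References

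[1] A. Tan, D. Bar-Lev, R. Gabrys, Z. Yakhini, and P. H. Siegel, *The minimum number of samples in the labeled coupon collector problem*, arXiv:2610.32251, 2026.

[2] G. Katona, *On separating systems of a finite set*, J. Combin. Theory, 1 (1966), pp. 174–194.

[3] R. Ahlswede, *Ratewise-optimal non-sequential search strategies under constraints on the tests*, Discrete Appl. Math., 156 (2008), pp. 1431–1443.

[4] G. Wiener, É. Hosszu, and J. Tapolcai, *On separating systems with bounded set size*, Discrete Appl. Math., 276 (2020).

[5] C. del Valle and C. M. Roney-Dougal, *The base size of the symmetric group acting on subsets*, arXiv:2308.04360, 2023.

[6] G. Mecenero and P. Spiga, *A formula for the base size of the symmetric group in its action on subsets*, arXiv:2308.02337, 2023.

[7] P. Frankl, *An extremal problem for two families of sets*, European J. Combin., 3 (1982), pp. 125–127.

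[8] G. Kalai, *Intersection patterns of convex sets*, Israel J. Math., 48 (1984), pp. 161–174.

[9] G. Hegedüs and P. Frankl, *Variations on the Bollobás set-pair theorem*, arXiv:2307.14704, 2023.

[10] B. Gu, *A note on bounded biclique coverings of complete graphs*, arXiv:1511.02845, 2015.

[11] G. Hansel, *Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de n variables*, C. R. Acad. Sci. Paris, 258 (1964), pp. 6037–6040.

[12] N. Mathewson and R. Dingledine, *Practical traffic analysis: Extending and resisting statistical disclosure*, in Privacy Enhancing Technologies, 2004.

[13] S. Oya, C. Troncoso, and F. Pérez-González, *Do dummies pay off? Limits of dummy traffic protection in anonymous communications*, in Privacy Enhancing Technologies, 2014.

[14] Zs. Tuza, *Inequalities for two set systems with prescribed intersections*, Graphs Combin., 3 (1987), pp. 75–80.

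[15] I. Wegener, *On separating systems whose elements are sets of at most k elements*, Discrete Math., 28 (1979), pp. 219–222.
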